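# A Short Proof of Asymptotic Normality for Simplex-based Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fu, Chen, Liu and Ye (2023) state that the maximum likelihood estimator in multinomial logistic regression with $k$ categories and $d$ covariates is asymptotically normal when $dk/\sqrt n\to0$. We give an elementary proof at this rate, based on the inequality $e^t\le 1+t+t^2$, the Cauchy–Schwarz inequality and one fourth moment. It needs neither their compactness assumption nor their Lipschitz assumption, and it gives an explicit finite-sample bound. The original theory also relies on a lower bound for the Fisher information, which does not follow from its numbered assumptions and fails whenever $k$ diverges. Without some such bound the theorem is false. We use a weaker bound that allows $k$ to diverge. We also prove the accompanying consistency theorem, with corrections that examples show to be necessary.

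*Key words and phrases:* Asymptotic normality; Diverging dimension; Leverage; Maximum likelihood; Simplex coding

## 1. Introduction

Multinomial logistic regression is the standard likelihood model for an unordered categorical response. Its large-sample theory in fixed dimension is classical (Fahrmeir and Kaufmann, 1985). Growing dimension was studied by Haberman (1977) and Portnoy (1988) for exponential families, and by Huber (1973), Yohai and Maronna (1979) and Mammen (1989) for robust regression. For binary responses, Liang and Du (2012) proposed a short proof of normality under $d=o(n)$, which Zhang (2018) pointed out to be incorrect. Bach (2010) and Kuchibhotla (2018) gave finite-sample expansions of the estimator. More recently, Chardon et al. (2026) and Naumov et al. (2026) studied the binary likelihood ratio.

Fu et al. (2023), hereafter FCLY, introduced the simplex-based multinomial logistic regression (SMLR) model, and let both $d$ and $k$ grow with $n$. Their main result, Theorem 3, is the asymptotic normality of the maximum likelihood estimator (MLE) when $dk/\sqrt n\to0$. It is preceded by their Theorem 2, on existence and consistency.

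Our first objective is a short proof of the normality theorem at this rate. The usual approach controls the Hessian uniformly on a ball about the true parameter. In standardized coordinates, that ball has radius of order $\sqrt{dk}$. We work instead on a ball of radius at most one about the standardized score. There the gradient can be bounded directly, and no estimate of the Hessian is needed.

Our second objective is to get the hypotheses right. Read with only their numbered assumptions, both theorems of FCLY are false. FCLY also use an information bound, their (4.1), which they describe as required for both results. Our normality theorem has the same rate and conclusion as theirs, and assumes only bounded covariates and a weaker form of that bound.

Section 2 recalls the model. Section 3 presents the finite-sample bound and compares the argument with earlier ones. Section 4 states the asymptotic results, Section 5 gives counterexamples, and Section 6 concludes. The proofs are in the Supplementary Material at the end.

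We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\otimes$ for the Kronecker product and $\preceq$ for the positive semi-definite order. The operator $\operatorname{vec}$ stacks columns. Dependence on $n$ is usually suppressed.

## 2. Review of the SMLR Model

Let $k\ge2$. The columns $w_1,\dots,w_k\in\mathbb R^{k-1}$ of $W$ are the vertices of a regular simplex, with
$$\|w_j\|=1,\qquad W\mathbf 1=0,\qquad WW^\top=\tfrac{k}{k-1}I,\qquad w_1=(k-1)^{-1/2}\mathbf 1 .$$
For fixed covariates $x_1,\dots,x_n\in\mathbb R^d$ and $\beta\in\mathbb R^{d\times(k-1)}$, put
$$\pi_{ij}(\beta)=\frac{\exp(x_i^\top\beta w_j)}{\sum_{s=1}^k\exp(x_i^\top\beta w_s)} .$$
The responses $y_i$ are independent, with $P(y_i=j)=\pi_{ij}:=\pi_{ij}(\beta_0)$. There are $p=d(k-1)$ parameters.

Let $\pi_i(\beta)$ be the $i$th probability vector, and let $\Lambda_i(\beta)=\operatorname{diag}\{\pi_i(\beta)\}-\pi_i(\beta)\pi_i(\beta)^\top$. The log-likelihood $\mathcal L_n(\beta)=\sum_i\log\pi_{iy_i}(\beta)$ has score and information
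$$U_n(\beta)=\sum_i\{w_{y_i}-W\pi_i(\beta)\}\otimes x_i,\qquad Q_n(\beta)=\sum_i\{W\Lambda_i(\beta)W^\top\}\otimes x_ix_i^\top .$$
The quadratic form of $Q_n$ is a sum of variances:
$$v^\top Q_n(\beta)v=\sum_i\min_{b\in\mathbb R}\sum_j\pi_{ij}(\beta)\{v^\top(w_j\otimes x_i)-b\}^2. \tag{2.1}$$

Write $G=Q_n(\beta_0)$, and suppose throughout that $G\succ0$. All the probabilities are positive, so whether (2.1) vanishes does not depend on $\beta$. Hence $\mathcal L_n$ is strictly concave, and any root of $U_n$ is the unique MLE $\widehat\beta$. If there is no root, set $\widehat\beta=0$.

## 3. The Standardized Likelihood

### 3.1 Methodology

Define
$$z_{ij}=G^{-1/2}\big[\{w_j-W\pi_i(\beta_0)\}\otimes x_i\big],\qquad \xi_i=z_{iy_i},\qquad Z=\sum_i\xi_i,\qquad \rho=\max_{i,j}\|z_{ij}\|.$$
Thus $Z=G^{-1/2}U_n(\beta_0)$ is the standardized score, and $\rho^2$ plays the role of the maximal leverage. The vectors $\xi_i$ are independent and satisfy
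$$E\xi_i=0,\qquad \sum_iE\xi_i\xi_i^\top=I_p,\qquad \|\xi_i\|\le\rho. \tag{3.1}$$

Use the coordinates $h=G^{1/2}\operatorname{vec}(\beta-\beta_0)$, and let $\widehat h$ correspond to $\widehat\beta$. The numbers $h^\top z_{ij}$ and $x_i^\top(\beta-\beta_0)w_j$ differ by a term that does not depend on $j$. Therefore
$$\pi_{ij}(\beta)=\pi_{ij}\,e^{h^\top z_{ij}}\big/Ee^{h^\top\xi_i}, \tag{3.2}$$
and
$$\mathcal L_n(\beta)-\mathcal L_n(\beta_0)=h^\top Z-K(h),\qquad K(h)=\sum_i\log Ee^{h^\top\xi_i}.$$
The gradient of the log-likelihood in these coordinates is
$$Z-h-R(h),\qquad\text{where } R(h)=\nabla K(h)-h. \tag{3.3}$$

It is enough to show that $R$ is small near $Z$. We do this with the weighted $\ell_4$ norm
$$|h|_4=\Big\{\sum_{i,j}\pi_{ij}(h^\top z_{ij})^4\Big\}^{1/4}.$$

### 3.2 Maximum Likelihood Estimation

The following bound holds for every $n$, $d$, $k$, design and true parameter with $G\succ0$.

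**Theorem 1.** *Let $0<r\le1$. With probability at least $1-200\rho^2p/r^2$, the MLE exists and $\|\widehat h-Z\|<r$.*

In particular, if $\rho^2p\to0$, then $\|\widehat h-Z\|=O_p(\rho\sqrt p)$. The approximation holds for the whole vector, so no separate argument is needed for its linear combinations.

### 3.3 Comparison with Existing Proofs

According to their main text, FCLY use a Lipschitz condition on $\Lambda_i$, the bound $\lambda_{\min}(G)\ge cn$ and a series of preliminary lemmas. We have not consulted their online supplement, and we use none of those lemmas.

The shortest general arguments we know are those of Bach (2010) and Kuchibhotla (2018, Theorem 3.1), which compare Hessians on a ball about $\beta_0$. In the present setting they give a remainder of order $\rho\|Z\|^2=O_p(\rho p)$. Under the assumptions below, this requires $(dk)^3/n\to0$, which falls short of the theorem. Portnoy (1988) reaches $p^2/n\to0$ for identically distributed observations from an exponential family, using higher-order expansions and moment conditions. Mammen (1989) obtains a higher-order expansion for robust regression under a leverage condition. These last two works are the closest to ours in their results.

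Several of our ingredients are old. Localizing an estimator by concavity is standard (Fahrmeir and Kaufmann, 1985; Hjort and Pollard, 1993). Comparing it with its linearization under a leverage condition goes back at least to Huber (1973). Evaluating the score at an explicit approximate solution is also familiar; see, for example, Lei et al. (2016).

The simplification here comes from the two bounds
$$\|R(h)\|\le2|h|_4^2,\qquad E|Z|_4^4\le(3+\rho^2)\rho^2p,$$
the first of which holds when $\rho\|h\|\le1$. They give existence and linearization together, without a preliminary consistency theorem or any third or fourth derivative of the likelihood.

## 4. Theoretical Properties

Let $d$, $k$, the design and $\beta_0$ vary with $n$. Define
$$S_n=\sum_ix_ix_i^\top,\qquad N_n(\delta)=\{\beta:\|G^{1/2}\operatorname{vec}(\beta-\beta_0)\|\le\delta\sqrt p\}.$$
The first four assumptions are those of FCLY. All constants are positive and independent of $n$.

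**Assumption 1.** The matrix $\beta_0$ is an interior point of a compact set $\mathcal B_n$.

**Assumption 2.** Every entry of every $x_i$ has absolute value at most $C$.

**Assumption 3.** The eigenvalues of $S_n/n$ lie in $[c_1,c_2]$.

**Assumption 4.** For all $i$ and $\beta,\beta'\in\mathcal B_n$, $\|\Lambda_i(\beta)-\Lambda_i(\beta')\|_2\le L_0\|\beta-\beta'\|$.

FCLY further rely on their display (4.1), namely
$$\lambda_{\min}(G)\ge cn. \tag{4.1}$$
For normality, we replace it with the following weaker condition.

**Assumption 5.** $\lambda_{\min}(G)\ge cn/k$.

**Remark 1.** FCLY present (4.1) as a consequence of Assumption 3, but it is an additional hypothesis. Indeed, Assumption 2 gives $\operatorname{tr}G\le\sum_i\|x_i\|^2\le C^2nd$, and so
$$\lambda_{\min}(G)\le C^2n/(k-1).$$
Thus (4.1) forces $k$ to be bounded, whereas Assumption 5 has the largest order that is possible for diverging $k$. Example 1 shows that the information bound cannot simply be omitted.

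**Remark 2.** Assumption 5 follows from Assumption 3 if all $\pi_{ij}\ge a/k$ for a constant $a>0$, as happens when the true logits are bounded. In that case, (2.1) gives $G\succeq aQ_n(0)=\frac{a}{k-1}I\otimes S_n$.

The next two theorems carry the same numbers as their counterparts in FCLY.

**Theorem 2.** *Suppose that one of the following holds.*

*(a) Assumptions 2 and 5 hold, and $dk=o(n^{2/3})$.*

*(b) Assumptions 1–4 and (4.1) hold, $dk=o(n)$, and for each fixed $\delta$ we have $N_n(\delta)\subseteq\mathcal B_n$ for all large $n$.*

*Then $P\{U_n(\widehat\beta)=0\}\to1$, and*
$$\lim_{\delta\to\infty}\liminf_{n\to\infty}P\{\widehat\beta\in N_n(\delta)\}=1.$$
*If $p\to\infty$, then $\|\widehat h\|^2/p\to1$ in probability, so $P\{\widehat\beta\in N_n(\delta)\}\to1$ for every $\delta>1$. The error $\|\widehat\beta-\beta_0\|$ is $O_p(k\sqrt{d/n})$ in case (a), and $O_p(\sqrt{dk/n})$ in case (b).*

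**Remark 3.** Case (b) is the consistency theorem of FCLY, with their growth condition and rate. The inclusion $N_n(\delta)\subseteq\mathcal B_n$ says that Assumption 4 applies on the region under study. It is automatic if $\mathcal B_n$ contains a ball of fixed radius about $\beta_0$, and Example 3 shows that it cannot be dropped. The qualification on $\delta$ is also needed: for fixed $p$, Theorem 3 gives $P\{\widehat\beta\in N_n(\delta)\}\to P(\chi_p^2\le\delta^2p)<1$.

We now state the main theorem. Its proof does not use Theorem 2.

**Theorem 3.** *Suppose that Assumptions 2 and 5 hold and $dk/\sqrt n\to0$. Then the MLE exists with probability tending to one. For fixed $l$ and any deterministic $p\times l$ matrices $V_n$ with $V_n^\top V_n=I_l$,*
$$V_n^\top G^{1/2}\operatorname{vec}(\widehat\beta-\beta_0)\longrightarrow\mathcal N(0,I_l)\quad\text{in distribution.}$$

The results on estimated covariances, Theorem 4 and Corollary 5 of FCLY, follow under the same conditions.

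**Corollary 1.** *Under the conditions of Theorem 3, put $A=V_n^\top G^{-1}V_n$ and $\widehat A=V_n^\top Q_n(\widehat\beta)^{-1}V_n$. Then $\|\widehat A-A\|_2\to0$ in probability, and*
$$\widehat A^{-1/2}V_n^\top\operatorname{vec}(\widehat\beta-\beta_0)\longrightarrow\mathcal N(0,I_l)\quad\text{in distribution.}$$
*The squared norm of this vector, the Wald statistic, converges in distribution to $\chi^2_l$.*

## 5. Examples

The first two examples have only an intercept, so $d=1$ and $x_i=1$. The map $\beta\mapsto\pi_i(\beta)$ has Jacobian $\Lambda_iW^\top$, of norm at most $\sqrt2$. The map $\pi\mapsto\operatorname{diag}(\pi)-\pi\pi^\top$ is $3$-Lipschitz on probability vectors. Hence Assumptions 1–4 hold, with $\mathcal B_n$ any closed ball about $\beta_0$.

Since $\ker W$ is spanned by $\mathbf 1$, the score equation says that the fitted probabilities equal the observed frequencies. It has no root if some category is unobserved.

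**Example 1** (an information bound is needed). Take $k=\lfloor n^{1/4}\rfloor$ and $\beta_0=-\mathbf 1^\top$, so that $dk/\sqrt n\to0$. The logits sum to zero, and the first is $-\sqrt{k-1}$. Thus $n\pi_{i1}\le ne^{-\sqrt{k-1}}\to0$. With probability tending to one, the first category is unobserved and there is no MLE. Assumptions 1–4 alone therefore imply neither theorem of FCLY.

**Example 2** (diverging $k$ changes the consistency theorem). Take $\beta_0=0$. Then $G=nI/(k-1)$, and Assumption 5 holds. If $k\to\infty$ and $k=o(\sqrt n)$, Theorem 2(a) gives
$$\|\widehat\beta-\beta_0\|=\{1+o_p(1)\}\,k/\sqrt n .$$
So the rate in case (a) is attained, and the rate $\sqrt{dk/n}$ is false for diverging $k$. The extra factor is visible in Table 1 of FCLY: the mean squared error per coefficient, multiplied by $n/(k-1)$, stays between 24 and 26 for $n\ge500$.

Now let $k=\lceil2n/\log n\rceil=o(n)$. The number of unobserved categories has mean $\mu=k(1-1/k)^n\to\infty$. Its variance is at most $\mu$, because $(1-2/k)^n\le(1-1/k)^{2n}$. By Chebyshev's inequality, the probability that the MLE exists tends to zero. Case (a) therefore cannot be extended to all $dk=o(n)$.

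**Example 3** ($\mathcal B_n$ cannot be arbitrarily small). Take $k=2$, $\beta_0=0$, $d=4^m$ and $n=md$, with $m\to\infty$. Use each row of a $d\times d$ Hadamard matrix as a covariate vector $m$ times. Then $G=S_n=nI$ and $dk/n\to0$. Each $\Lambda_i$ has zero derivative at $0$, so Assumption 4 holds with $L_0=1$ on a small enough ball $\mathcal B_n$.

The $d$ distinct rows are linearly independent. A root of the score therefore requires both labels to occur in each of the $d$ groups. This has probability $(1-2^{1-m})^{4^m}\to0$.

## 6. Conclusion

Asymptotic normality of the SMLR estimator follows from the single condition $\rho^2p\to0$. With bounded covariates and information of order $n/k$, this holds whenever $dk/\sqrt n\to0$. The printed consistency theorem is false for diverging $k$, and we have proved a corrected version for $dk=o(n^{2/3})$. We have not determined the largest range in which that version holds.

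## Supplementary Material

The proof of the main theorem consists of Lemmas 1 and 2 and the first two proofs in Section S2.

### S1. Preliminary Lemmas

**Lemma 1.** *Let $r>0$. If $\|R(h)\|<r$ whenever $\|h-Z\|=r$, then the MLE exists and $\|\widehat h-Z\|<r$.*

*Proof.* At $h=Z+u$ with $\|u\|=r$, the inner product of $u$ with the gradient (3.3) is $-r^2-u^\top R(h)<0$. The maximum of the log-likelihood over the closed ball $\|h-Z\|\le r$ is therefore attained in the interior. That point is a root of the score. ∎

**Lemma 2.**

*(a) If $\max_{i,j}|h^\top z_{ij}|\le1$, then $\|R(h)\|\le2|h|_4^2$.*

*(b) For every $u$, $|u|_4^2\le\rho\|u\|^2$. Moreover, $E|Z|_4^4\le(3+\rho^2)\rho^2p$.*

*Proof.* (a) Fix $h$ and put $t_i=h^\top\xi_i$. Since $|t_i|\le1$, we can write $e^{t_i}=1+t_i+s_i$ with $0\le s_i\le t_i^2$. By (3.1),
$$\nabla K(h)=\sum_i\frac{E\{\xi_i(t_i+s_i)\}}{1+Es_i},\qquad h=\sum_iE(\xi_it_i).$$
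Subtracting gives
$$R(h)=\sum_iE(\xi_i\eta_i),\qquad \eta_i=\frac{s_i-t_iEs_i}{1+Es_i}.$$
Here $|\eta_i|\le t_i^2+Et_i^2$, so $E\eta_i^2\le4Et_i^4$. For any unit vector $v$, the Cauchy–Schwarz inequality and (3.1) give
$$\{v^\top R(h)\}^2\le\sum_iE(v^\top\xi_i)^2\cdot\sum_iE\eta_i^2\le4|h|_4^4 .$$

(b) By (3.1), $|u|_4^4\le\rho^2\|u\|^2\sum_iE(u^\top\xi_i)^2=\rho^2\|u\|^4$. For fixed $u$, the variable $u^\top Z$ is a sum of independent centered terms with total variance $\|u\|^2$. Hence
$$E(u^\top Z)^4\le3\|u\|^4+|u|_4^4\le(3+\rho^2)\|u\|^4 .$$
Apply this to each of the deterministic vectors $z_{ij}$. Since $\sum_{i,j}\pi_{ij}\|z_{ij}\|^2=p$,
$$E|Z|_4^4\le(3+\rho^2)\sum_{i,j}\pi_{ij}\|z_{ij}\|^4\le(3+\rho^2)\rho^2p .\qquad∎$$

### S2. Technical Proofs

**Proof of Theorem 1.** We may assume $\rho\le1/8$, since otherwise the stated probability bound is negative. By Markov's inequality, $E\|Z\|^2=p$ and Lemma 2(b), the two inequalities
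$$\rho\|Z\|\le\tfrac12,\qquad |Z|_4^2<r/8$$
hold outside an event of probability at most $4\rho^2p+193\rho^2p/r^2\le200\rho^2p/r^2$.

Suppose they hold, and let $h=Z+u$ with $\|u\|=r$. Then $|h^\top z_{ij}|\le\frac12+\rho r\le1$. Lemma 2 and the triangle inequality for $|\cdot|_4$ give
$$\|R(h)\|\le2(|Z|_4+|u|_4)^2\le4|Z|_4^2+4\rho r^2<r. \tag{S.1}$$
Lemma 1 completes the proof. ∎

**Proof of Theorem 3.** We have $\|w_j-W\pi_i(\beta_0)\|\le2$ and $\|x_i\|^2\le C^2d$, so Assumption 5 gives
$$\rho^2\le4C^2dk/(cn). \tag{S.2}$$
Thus $\rho^2p\to0$. By Theorem 1, the MLE exists with probability tending to one, and $\|\widehat h-Z\|\to0$ in probability.

For a unit vector $a\in\mathbb R^l$, the variables $a^\top V_n^\top\xi_i$ are independent and centered. They have total variance one and are bounded by $\rho\to0$. Lindeberg's theorem and the Cramér–Wold device give $V_n^\top Z\to\mathcal N(0,I_l)$ in distribution. Hence $V_n^\top\widehat h$ has the same limit. ∎

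**Proof of Theorem 2.** In both cases (S.2) holds, so $\rho\to0$. We first show that the MLE exists with probability tending to one, and that
$$\|\widehat h-Z\|=o_p(\sqrt p). \tag{S.3}$$

*Case (a).* Fix $M>0$ and take $r=M\rho\sqrt p$. By (S.2), $\rho r\to0$. For large $n$, the calculation (S.1) is therefore valid as soon as
$$|Z|_4^2<r/8,\qquad \max_{i,j}|z_{ij}^\top Z|\le\tfrac12.$$
The first inequality fails with probability at most $193/M^2$.

For the second, note that $e^t\le1+t+t^2$ on $[-1,1]$ gives $Ee^{h^\top Z}\le e^{\|h\|^2}$ whenever $\rho\|h\|\le1$. Apply Markov's inequality with $h=\pm z_{ij}/(4\rho^2)$ and take a union bound. The failure probability is at most $2nk\exp\{-1/(16\rho^2)\}$, which tends to zero because $\rho^2=o(n^{-1/3})$. As $M$ is arbitrary, Lemma 1 gives existence and (S.3).

*Case (b).* Fix $M>0$, and take $n$ so large that $N_n(2M)\subseteq\mathcal B_n$. On $N_n(2M)$, Assumption 4 and $WW^\top\preceq2I$ give
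$$\pm\{Q_n(\beta)-G\}\preceq2L_0\|\beta-\beta_0\|\,I\otimes S_n .$$
Also $\nabla^2K(h)=G^{-1/2}Q_n(\beta)G^{-1/2}$ and $\|\beta-\beta_0\|\le\|h\|/\sqrt{cn}$. With $B=L_0c_2c^{-3/2}$, it follows that $\|\nabla^2K(h)-I\|_2\le2B\|h\|/\sqrt n$. Integrating from $0$ to $h$ gives
$$\|R(h)\|\le B\|h\|^2/\sqrt n\qquad\text{for }\|h\|\le2M\sqrt p .$$

Take $r=5BM^2p/\sqrt n$, which is at most $M\sqrt p$ for large $n$. With probability at least $1-M^{-2}$, we have $\|Z\|\le M\sqrt p$. On this event, $\|R(h)\|\le4BM^2p/\sqrt n<r$ whenever $\|h-Z\|=r$. Lemma 1 again gives existence and (S.3).

*Conclusion.* Since $E\|Z\|^2=p$, (S.3) implies $\|\widehat h\|=O_p(\sqrt p)$. This is the first assertion about $N_n(\delta)$. Both rates follow from $\|\widehat\beta-\beta_0\|\le\lambda_{\min}(G)^{-1/2}\|\widehat h\|$.

Finally, the terms in $\|Z\|^2=\sum_i\|\xi_i\|^2+2\sum_{i<i'}\xi_i^\top\xi_{i'}$ are uncorrelated. With $\Sigma_i=E\xi_i\xi_i^\top$,
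$$\operatorname{Var}\|Z\|^2\le\sum_iE\|\xi_i\|^4+2\sum_{i,i'}\operatorname{tr}(\Sigma_i\Sigma_{i'})\le(\rho^2+2)p .$$
If $p\to\infty$, then $\|Z\|^2/p\to1$ in probability. By (S.3), the same holds for $\widehat h$. ∎

**Proof of Corollary 1.** Put $\tau=2\rho\|\widehat h\|=O_p(\rho\sqrt p)=o_p(1)$. By (3.2), every ratio $\pi_{ij}(\widehat\beta)/\pi_{ij}$ lies in $[e^{-\tau},e^\tau]$. Then (2.1) gives $e^{-\tau}G\preceq Q_n(\widehat\beta)\preceq e^\tau G$, a comparison of the kind used by Bach (2010). Hence
$$e^{-\tau}A\preceq\widehat A\preceq e^\tau A .$$
Since $\|A\|_2\le k/(cn)$, the first assertion follows.

The singular values of $T=\widehat A^{-1/2}A^{1/2}$ lie in $[e^{-\tau/2},e^{\tau/2}]$. The matrix $T$ is similar to $A^{1/4}\widehat A^{-1/2}A^{1/4}\succ0$, so its eigenvalues are positive and lie in the same interval. Therefore
$$\|T-I\|^2=\operatorname{tr}(T^\top T)-2\operatorname{tr}T+l\le l(e^\tau-2e^{-\tau/2}+1)=o_p(1).$$
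Apply Theorem 3 to $G^{-1/2}V_nA^{-1/2}$, whose columns are orthonormal, and multiply the resulting vector by $T$. ∎
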